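# How much better could I have imitated?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Schlag's model of social learning, an individual sees the actions and payoffs of $m$ others before she chooses again in a multi-armed bandit. Call a rule improving if it never lowers expected average payoffs, whatever the bandit, the state, the population size and the symmetric sampling procedure. For $m=1$ one improving rule dominates all others; for $m=2$ none does. We determine how close a rule can come to dominance when there are more than $m$ actions. Every improving rule is then beaten by another, in some bandit, by a factor exceeding $m-2$. Sequential proportional observation is never beaten by more than $93(m+1)$. For binary payoffs and large odd $m$ the best possible factor is exactly $m$. The best factor tends to infinity with $m$ even if there are only three actions. For each $\beta<1$ and large $m$, it is at least $m^\beta$ with $O(\log m)$ actions.

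*JEL classification numbers:* C72, C79.

*Keywords:* social learning, multi-armed bandit, imitation, improving rule, approximate dominance, sequential proportional observation.

## 1 Introduction

This paper studies the selection of behavioral rules in the model of Schlag [7, 8] when samples have arbitrary size. Individuals repeatedly face a multi-armed bandit and remember only the latest round. They look for a rule that is *improving*, i.e., that is never expected to lower average payoffs. With one observation per round, the proportional imitation rule generates at least as much improvement as any other improving rule in every bandit [7]. With two observations no such dominant rule exists [8]. Schlag therefore asks for the best among the rules that dominate single sampling, and arrives at the adjusted proportional imitation rule. Its counterpart for $m$ observations is the sequential proportional observation rule analyzed by Hofbauer and Schlag [2].

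The non-existence result leaves open how much is at stake. Some rule might always achieve, say, half of the improvement of any competitor. To our knowledge the best guarantee of this kind has not been determined. We obtain the following results.

i) With more than $m$ actions, every improving rule is beaten by another improving rule, in some bandit with binary payoffs, by a factor exceeding $m-2$. For odd $m$ any factor below $m$ can be reached.

ii) For any number of actions, sequential proportional observation is never beaten by an improving rule by more than the factor $93(m+1)$. If payoffs are binary and $m$ is large, it is never beaten by more than the factor $m$.

iii) With three actions the unavoidable factor still tends to infinity with $m$. For each $\beta<1$ and large $m$, a number of actions proportional to $\log m$ forces the factor $m^\beta$. Both statements hold even if competitors must dominate single sampling.

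By i) and ii), when there are more than $m$ actions the extension of Schlag's rule has the best possible guarantee up to a constant. For binary payoffs and large odd $m$ its guarantee is exactly the best. By iii), with three or more actions the selection criterion of [8] cannot be met for large samples, even up to a constant factor.

Some of our tools are borrowed. Treating a payoff as a probability of success is the idea behind the rule in [2]. Lemma 1 combines Schlag's argument that improving rules imitate with the classical fact that unbiased tests are similar [4]; identities of this kind under moment constraints were studied by Hoeffding [1]. The three-action example rests on the principle that a test cannot be powerful in many directions at once (see Janssen [3]). The competitor in that example bets sequentially on payoff differences, as in the tests for bounded means of [5, 10].

Section 2 sets up the model and Section 3 presents the rules to be compared. Section 4 contains results i) and ii), and Section 5 contains iii). Section 6 turns to infinite populations. The proofs of Theorems 2 and 3 are in the Appendix.

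## 2 The Setting

The set of actions is $A=\{1,\dots,n\}$, $n\ge2$. A *bandit* assigns to each action $i$ a payoff distribution $P_i$ with finite support in $[0,1]$ and mean $\pi_i$. Payoffs are drawn independently. The bandit is *binary* if all supports lie in $\{0,1\}$. We write $\delta_x$ for the point mass at $x$.

Let $m\ge1$ and put $k=m+1$. A population has $N\ge k$ individuals, and a *state* specifies the action of each. Every individual samples $m$ others, independently of payoffs, and observes their actions and payoffs. She and her sample form a *group* of size $k$. Sampling is *symmetric* if all members of any given group are equally likely to sample the rest of that group. A *behavioral rule* maps an individual's own action and payoff, together with her unordered observations, to a distribution on $A$.

An *environment* consists of a population, a symmetric sampling procedure, a state and a bandit. The *expected improvement* $EIP_F$ is the expected change, over one round, in the population's average expected payoff when everyone follows $F$. We call $F$ *improving* if $EIP_F\ge0$ in every environment. Note that this requirement covers all population sizes $N\ge k$.

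Let $g_F(\Gamma)$ be the expected improvement when the group $\Gamma$ is the entire population. Symmetry implies

$$EIP_F=\sum_\Gamma\lambda(\Gamma)\,g_F(\Gamma),\tag{1}$$

where $\lambda$ is the distribution of the group of a randomly chosen individual. Hence $F$ is improving if and only if $g_F\ge0$ for all groups and bandits.

Within a group we write $P_c$ and $\pi_c$ for the distribution and mean belonging to the action of member $c$. We put

$$\mu=\frac1k\sum_c\pi_c,\qquad \nu=1-\mu,\qquad u_c=\pi_c-\mu,\qquad v=\frac1k\sum_cu_c^2 .$$

As in [7, 8], an improving rule only chooses actions that are present in the group. Indeed, suppose it chooses an absent action after some observation. Give all present actions one common distribution whose support contains the observed payoffs and $1$, and let absent actions pay $0$. Then $g_F<0$.

We can therefore describe an improving rule by a random *selected member* $I$. Let a uniformly drawn member apply the rule, and draw $I$ uniformly among the current users of the action she chooses. Write $\phi_c(x)$ for the probability that $I=c$ given the payoff vector $x$. Then $g_F=E[u_I]$.

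**Lemma 1** *Let $F$ be improving and $0<z<1$. If all actions in the group have mean $z$, then*

$$\sum_x\phi_c(x)\prod_dP_d(x_d)=\frac1k\quad\text{for every member }c.$$

*The identity remains true if the $P_i$ are finitely supported signed measures on $[0,1]$ with total mass $1$ and mean $z$.*

**Proof.** Let $p_i$ be the share of action $i$ in the group. Mix $P_i$ with a small multiple of $\delta_1$ or of $\delta_0$. The improvement becomes $(\pi_i-z)(p_i'-p_i)$, where $p_i'$ is the probability that $I$ uses $i$. It is nonnegative for both perturbations. Letting them vanish gives $p_i'=p_i$, so $I$ is uniform.

Now fix a finite set of payoffs containing $0$, $1$ and all supports. The tuples of signed measures on this set with mass $1$ and mean $z$ form an affine space. The strictly positive ones form a nonempty relatively open subset. The left hand side is a polynomial that is constant on this subset, hence on the whole space. ■

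## 3 Examples

The *proportional imitation rule* $F^p$ picks one observed individual at random. It adopts her action with probability equal to the positive part of the payoff difference. Its improvement is

$$g_{F^p}=\frac1{km}\sum_{c<d}(\pi_c-\pi_d)^2=\frac{kv}m .$$

Our second rule, $F^*$, declares each member $c$ of the group a *success* with probability $x_c$, independently, and a *failure* otherwise. It selects a success uniformly at random. If there is none, it selects a member uniformly at random. Up to switches that cancel within a group, this is the sequential proportional observation rule of [2].

**Lemma 2** *The rule $F^*$ is improving. We have $m\,g_{F^*}=\sigma kv$, where $\sigma$ is a weighted average of numbers $\sigma_{cd}$, $c\ne d$, that satisfy*

$$\sigma_{cd}\ \ge\ \frac m{1+\sum_{l\ne c,d}\pi_l}\ \ge\ \max\Big\{1,\frac m{1+k\mu}\Big\}.\tag{2}$$

*For fixed $m$, $\sigma\to1$ as all $\pi_c\to1$.*

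**Proof.** Let $b_c$ be the indicator that $c$ is a success, and let $Z_{cd}=\sum_{l\ne c,d}b_l$. If $b_c\ne b_d$, the number of successes is $1+Z_{cd}$. Hence

$$\Pr(I=c\mid b)-\frac1k=\frac1k\sum_{d\ne c}\frac{b_c-b_d}{1+Z_{cd}} .$$

Put $\sigma_{cd}=mE[1/(1+Z_{cd})]$. Taking expectations, multiplying by $\pi_c$ and summing gives

$$m\,g_{F^*}=\frac1k\sum_{c<d}\sigma_{cd}(\pi_c-\pi_d)^2 .$$

The claims follow from $\sum_{c<d}(\pi_c-\pi_d)^2=k^2v$ and Jensen's inequality. ■

For $m=2$ we get $\sigma_{cd}=2-\pi_l$, where $l$ is the third member. This is the switching rate of the adjusted proportional imitation rule, so the two rules have the same expected improvement.

The third rule will serve as competitor. Fix a set of actions $C\subset A$. In a given group, let $a$ be the smaller of the number of members with actions in $C$ and the number with actions outside $C$. The *two-camp rule* $G_C$ draws at random $a$ members of each kind, called camp 1 and camp 2. With probability $1-2a/k$ it selects a uniformly drawn member outside the camps. Otherwise it declares successes and failures as above and proceeds as follows.

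1) If exactly one camp contains no failure, choose that camp. Otherwise choose a camp by a fair coin.

2) In the chosen camp select a success uniformly at random, or a member uniformly at random if there is no success.

Step 1 holds one member's failure against her whole camp, although the others may be using different actions. This can favor the worse camp. We will show that step 2 always covers the loss, using the following inequality.

Let $\pi_1,\dots,\pi_a\ge0$ have mean $\mu>0$ and variance $v$, and suppose $q=av/\mu^2<1$. Then

$$\prod_c\pi_c\ \ge\ \mu^a(1-\sqrt q)e^{\sqrt q}\ \ge\ \mu^a(1-q).\tag{3}$$

To see this, put $w_c=\pi_c/\mu-1$. Then $\sum_c w_c=0$ and $\sum_c|w_c|^j\le q^{j/2}$ for $j\ge2$. So $\sum_c\log(1+w_c)\ge-\sum_{j\ge2}q^{j/2}/j=\log(1-\sqrt q)+\sqrt q$. The second inequality uses $e^{\sqrt q}\ge1+\sqrt q$.

**Lemma 3** *Every two-camp rule is improving.*

**Proof.** If $a=0$ the improvement is zero. Otherwise condition on the camps. For camp $j$, let $\mu_j$ and $v_j$ be the mean and variance of its expected payoffs. Let $K_j$ be the indicator that it contains no failure, and let $\alpha_j=EK_j$, the product of its expected payoffs. Let $Y_j$ be the expected payoff of the member that step 2 would select in it, and put $s_j=EY_j-\mu_j$. By Lemma 2, $s_j\ge0$, and $s_j\ge av_j/(a-1)$ if $a\ge2$.

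Camp 1 is chosen with probability $(1+K_1-K_2)/2$. The camps are independent and $E[Y_jK_j]=\alpha_j\mu_j$. The conditional improvement is therefore

$$\frac ak\Big[(\mu_1-\mu_2)(\alpha_1-\alpha_2)+s_1(1-\alpha_2)+s_2(1-\alpha_1)\Big].\tag{4}$$

Only the first term can be negative. By symmetry we may assume $\mu_1>\mu_2$ and $\alpha_1<\alpha_2$, which requires $a\ge2$.

Put $q=av_1/\mu_1^2$. We have $\alpha_1\ge\mu_2^a(1-q)$, by (3) if $q<1$ and trivially otherwise. The inequality of arithmetic and geometric means gives $\alpha_2\le\mu_2^a$. Hence

$$\alpha_2-\alpha_1\le a\mu_2^{a-2}v_1,\qquad 1-\alpha_2\ge1-\mu_2^a\ge(1-\mu_2)(a-1)\mu_2^{a-2}.$$

It follows that

$$s_1(1-\alpha_2)\ge(1-\mu_2)\,a\mu_2^{a-2}v_1\ge(\mu_1-\mu_2)(\alpha_2-\alpha_1),$$

so (4) is nonnegative. ■

## 4 Selection Among the Rules

Let $F$ and $G$ be rules that both use $m$ observations, and let $\rho>0$. We say that $G$ *beats $F$ by the factor* $\rho$ in an environment if $EIP_G>\rho\,EIP_F$ there.

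Let $R(m,n)$ be the infimum of all $\rho$ for which some improving rule is never beaten by the factor $\rho$ by any improving rule. Define $R_b(m,n)$ in the same way, with comparisons made only in binary bandits. Thus $R_b\le R$, and $1/R$ is the best fraction of the attainable improvement that one rule can guarantee. The result of [7] gives $R(1,n)=1$.

We begin with the lower bound.

**Theorem 1** *Let $F$ be improving. Consider a population with $k\le N\le n$, any symmetric sampling procedure, and a state in which all individuals use different actions. Put $\rho_0=m(1-k^{-1/2})^2$. For every $\rho\in(0,\rho_0)$ there is a binary bandit in which some two-camp rule beats $F$ by the factor $\rho$.*

*If $N=k$, the same holds with $\rho_0=m$ for odd $m$ and with $\rho_0=m^2/(m+2)$ for even $m$.*

**Proof.** Draw $C$ uniformly among the sets of $\lfloor N/2\rfloor$ actions in use. In the binary bandit $P^C$, actions in $C$ have mean $1$ and all others have mean $1-\eta$.

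Fix a group and condition on its payoffs. A member with payoff $0$ certainly uses an action outside $C$. Members with equal payoffs are equally likely to use an action in $C$. So $F^*$ maximizes the conditional expectation of $\pi_I$ among all ways of selecting a member. By (1), $EIP_F\le EIP_{F^*}$ on average over $C$.

Now compare $F^*$ with $G_C$ in $P^C$, with $a$ as in the definition of $G_C$. Here $v=a(k-a)\eta^2/k^2$. Lemma 2 and (4) give, as $\eta\to0$,

$$g_{F^*}=\frac{a(k-a)}{km}\eta^2+o(\eta^2),\qquad g_{G_C}=\frac ak\eta\big(1-(1-\eta)^a\big)=\frac{a^2}k\eta^2+o(\eta^2).$$

Take expectations over $C$ and the group, and suppose that

$$\rho<m\,\frac{E[a^2]}{E[a(k-a)]}.\tag{5}$$

Then the average of $EIP_{G_C}-\rho\,EIP_F$ is positive for small $\eta$. Hence $G_C$ beats $F$ by the factor $\rho$ for some $C$.

It remains to bound the right hand side of (5). If $N=k$ then $a=\lfloor k/2\rfloor$, which gives the stated values. In general, attach the sign $+1$ to users of actions in $C$ and $-1$ to all others. Then $k-2a$ is the absolute value of the sum of the signs in the group. The signs in the population sum to $0$ or $-1$, so the product of the signs of two different individuals has nonpositive expectation. Thus $E(k-2a)^2\le k$, and

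$$E[a^2]\ge(Ea)^2\ge(k-\sqrt k)^2/4 .$$

Since $a(k-a)\le k^2/4$, the claim follows. ■

The factor $m$ has a simple explanation. Let $N=k$ be even and suppose exactly one member fails. Avoiding her raises the chance of selecting a good action from $1/2$ to $1/2+1/(2m)$, and a rule that does not know $C$ can do no more. The rule $G_C$ raises this chance to $1$. By Lemma 3 it never causes an expected loss when its guess about the bandit is wrong.

The next theorem shows that no competitor can do substantially better against $F^*$.

**Theorem 2** *Let $G$ be improving and let the number of actions be arbitrary.*

*(a) In every environment, $EIP_G\le93(m+1)\,EIP_{F^*}$.*

*(b) There is an absolute constant $m_0$ such that, for $m\ge m_0$, $EIP_G\le m\,EIP_{F^*}$ in every environment with a binary bandit.*

**Proof.** See Appendix A.

Part (b) extends to all bandits if $EIP_G$ depends on the bandit only through the means $\pi_i$, since $EIP_{F^*}$ has this property as well. Combining the two theorems gives our main conclusion.

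**Corollary 1** *If $n>m$, then*

$$m-2<\frac{m^2}{m+2}\le R_b(m,n)\le R(m,n)\le93(m+1).$$

*If in addition $m\ge m_0$, then $R_b(m,n)\le m$, with equality for odd $m$. The rule $F^*$ achieves both upper bounds.*

We have not determined the exact constant for general payoffs, nor the least admissible $m_0$.

## 5 Bandits with Few Actions

Theorem 1 needs more actions than observations. At the other extreme, with two actions and binary payoffs, an improving rule amounts in each group to an unbiased test for comparing two binomial distributions. The randomized version of Fisher's exact test is uniformly best among these (Tocher [9]; see also [4]), so $R_b(m,2)=1$. A third action already rules out any constant guarantee.

Following [8], let $\mathcal F_2$ be the set of rules $G$ with $EIP_G\ge EIP_{F^p}$ in every environment. These rules are improving.

**Theorem 3** *(a) For every $\rho>0$ the following holds for all sufficiently large $m$. If $n\ge3$, every improving rule is beaten by the factor $\rho$, in some environment with a binary bandit, by a rule in $\mathcal F_2$.*

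*(b) For every $\beta\in(0,1)$ there is a $K$ such that the following holds for all sufficiently large $m$. If $n\ge K\log m$, every improving rule is beaten by the factor $m^\beta$, in some environment with a binary bandit, by a rule in $\mathcal F_2$.*

**Proof.** See Appendix B.

In particular $R(m,3)\to\infty$. Together with Theorem 2(a), part (b) shows that $R(m,n)=m^{1+o(1)}$ whenever $m\to\infty$ and $n/\log m\to\infty$. We do not know the rate of growth for fixed $n\ge3$, or whether $R(m,2)$ is bounded.

## 6 Population Dynamics

Consider an infinite population with random sampling and action shares $p$. A group then consists of $k$ independent draws from $p$. Let $\bar\pi=\sum_ip_i\pi_i>0$. Distinguishing whether or not the group contains a success, we find that $F^*$ leads to the new shares

$$p_i'=p_i+\frac{1-(1-\bar\pi)^m}{\bar\pi}\,(\pi_i-\bar\pi)\,p_i .$$

This is the dynamic of [2], which is aggregate monotone in the sense of Samuelson and Zhang [6]. Theorem 2 holds group by group. So no improving rule raises $\bar\pi$ in one round by more than $93(m+1)$ times as much as this dynamic does.

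The lower bound also carries over. Fix $m$ and $0<\rho<m(1-k^{-1/2})^2$, and let $p$ be uniform on $n$ actions. The proof of Theorem 1 applies to groups without repeated actions, with a margin of order $\eta^2$ that is uniform in $n$. The other groups have probability at most $k^2/n$. In them $g_F=O(\eta^2)$ by Theorem 2(a), with a constant depending only on $m$. Hence, for large $n$, every improving rule is beaten by the factor $\rho$ in some binary bandit.

## References

[1] W. Hoeffding, Some Incomplete and Boundedly Complete Families of Distributions, *Ann. Statist.* **5** (1977), 278-291.

[2] J. Hofbauer and K. H. Schlag, Sophisticated Imitation in Cyclic Games, *J. Evol. Econ.* **10** (2000), 523-543.

[3] A. Janssen, Global Power Functions of Goodness of Fit Tests, *Ann. Statist.* **28** (2000), 239-253.

[4] E. L. Lehmann and J. P. Romano, *Testing Statistical Hypotheses*, 3rd ed., Springer, New York, 2005, Chapter 4.

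[5] D. Martinez-Taboada and A. Ramdas, "Gaussian-Efficient Testing by Betting on the Mean of Bounded Data," arXiv:2608.21694, 2026.

[6] L. Samuelson and J. Zhang, Evolutionary Stability in Asymmetric Games, *J. Econ. Theory* **57** (1992), 363-391.

[7] K. H. Schlag, Why Imitate, and If So, How? A Boundedly Rational Approach to Multi-Armed Bandits, *J. Econ. Theory* **78** (1998), 130-156.

[8] K. H. Schlag, "Which One Should I Imitate?" University of Bonn, Disc. Paper **B-365**, 1996; revised version in *J. Math. Econ.* **31** (1999), 493-522.

[9] K. D. Tocher, Extension of the Neyman-Pearson Theory of Tests to Discontinuous Variates, *Biometrika* **37** (1950), 130-144.

[10] V. Voráček and F. Orabona, "STaR-Bets: Sequential Target-Recalculating Bets for Tighter Confidence Intervals," arXiv:2505.22422, 2025.

## A The Proof of Theorem 2

By (1) it suffices to consider one group. Let $I$ be the member selected by $G$. We first show that an improving rule cannot give much weight to exceptional members.

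**Lemma 4** *Let $z>0$. Let $w_c\ge|\pi_c-z|$ depend only on the action of $c$, and suppose $\omega=(\frac1k\sum_cw_c^2)^{1/2}>0$. Then*

$$E[w_I]\le15k\omega^2/z+6\omega .$$

**Proof.** Put $\theta=5k\omega^2/z$ and $H=\{c:w_c>\theta\}$. Then $\sum_{c\in H}w_c\le k\omega^2/\theta=z/5$. Hence $\pi_c\ge4z/5$ on $H$, and the numbers $\eta_c=2w_c/\pi_c$, $c\in H$, sum to at most $1/2$.

Define a new bandit, marked by primes, by replacing $P_c$ with $(1-\eta_c)P_c+\eta_c\delta_0$ for $c\in H$. Every payoff vector keeps at least half of its probability. We have $\pi_c'-z\le-w_c$ on $H$ and $\pi_c'-z\le\theta$ off $H$. Also $\pi'_c-z\ge-3w_c$ for all $c$. Since $G$ is improving,

$$-3\omega\le\frac1k\sum_c(\pi_c'-z)\le E'[\pi_I'-z]\le\theta-\tfrac12E[w_I\mathbf 1_{I\in H}].$$

Thus $E[w_I]\le\theta+E[w_I\mathbf 1_{I\in H}]\le3\theta+6\omega$. ■

Write $g=g_G$ and $s=\sqrt v$. If $v=0$ then $g=0$. So assume $v>0$, which implies $0<\mu<1$.

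**Proof of (a).** Put $B_c=|u_c|(\delta_0+\delta_1)$ and

$$h(t)=\sum_x\Big(\sum_c\phi_c(x)|u_c|\Big)\prod_d(P_d+tB_d)(x_d).$$

This is a polynomial with nonnegative coefficients. For $t\ge0$ the product measure in it has mass $\prod_d(1+2t|u_d|)\le e^{2tks}$.

The signed measures $Q_c=P_c-u_c(\delta_1-\delta_0)$ have mass $1$ and mean $\mu$. Lemma 1 gives

$$\sum_x\Big(\sum_c\phi_c(x)u_c\Big)\prod_dQ_d(x_d)=0 .$$

Expand the product. The term containing only the $P_d$ equals $g$. Each other term is bounded in absolute value by the corresponding term of $h(1)$. Hence

$$g\le h(1)-h(0).\tag{6}$$

Since also $g\le\max_c|u_c|\le ks$, we obtain

$$g\le ks\cdot\min\{1,e^{2ks}-1\}\le3k^2v.\tag{7}$$

Next we claim that

$$g\le90\,kv/\mu.\tag{8}$$

If $ks\ge\mu/4$, Lemma 4 with $z=\mu$ and $w_c=|u_c|$ gives $g\le15kv/\mu+6s\le39kv/\mu$.

Otherwise put $T=\mu/(4ks)>1$. Consider the bandit in which $c$ has the distribution $(P_c+TB_c)/(1+2T|u_c|)$, with expectation denoted by $\tilde E$. This distribution has mean within $T|u_c|$ of $\pi_c$, hence within $w_c=2T|u_c|$ of $\mu$. Lemma 4 applies with $z=\mu$ and $\omega=2Ts=\mu/(2k)$. It gives $\tilde E[w_I]\le13.5\,\omega$, that is, $\tilde E|u_I|\le13.5\,s$. By (6) and the nonnegativity of the coefficients of $h$,

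$$g\le\frac{h(T)}T\le\frac{e^{\mu/2}\cdot13.5\,s}T\le54\sqrt e\,\frac{kv}\mu .$$

This proves (8).

Together, (7) and (8) give $(1+k\mu)g\le93k^2v$. Lemma 2 gives $(1+k\mu)g_{F^*}\ge kv$, and (a) follows. ■

**Proof of (b).** Let $P$ be the law of the payoff vector in the given binary bandit, and let $Q$ be its law when all means equal $\mu$. Put $L=dP/dQ$ and $\xi=kv/(\mu\nu)$. Then

$$E_Q(L-1)^2=\prod_c\Big(1+\frac{u_c^2}{\mu\nu}\Big)-1\le e^\xi-1 .$$

Let $\mathcal E$ be the event that the payoffs are not all equal. Put $D=P(\mathcal E)$ and $D_0=Q(\mathcal E)$. The inequality of arithmetic and geometric means and the union bound give

$$D_0\le D\le\min\{1,k\mu,k\nu\}.$$

Apply Lemma 1 to binary bandits and let $z\to0$ and $z\to1$. This shows that $I$ is uniform at both payoff vectors outside $\mathcal E$. As $I$ is also uniform under $Q$, we get $Q(I=c,\mathcal E)=D_0/k$ for every $c$. Therefore

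$$g=E_P[u_I\mathbf 1_{\mathcal E}]=E_Q[(L-1)u_I\mathbf 1_{\mathcal E}].$$

Using $u_c\le\nu$ in the first expression and the Cauchy-Schwarz inequality in the second,

$$g\le\nu D,\qquad g^2\le vD_0(e^\xi-1).\tag{9}$$

Suppose, contrary to (b), that $g>m\,g_{F^*}=\sigma kv$. Then (9) yields

$$\sigma\mu\xi<D,\qquad\sigma^2k\mu\nu<D_0\,\frac{e^\xi-1}\xi .\tag{10}$$

The function $(e^\xi-1)/\xi$ is increasing. We show that (10) is impossible for large $k$.

*Case 1: $k\nu\ge2$.* Insert the first inequality of (10) into the second and use $D_0\le D$ and $\sigma\ge1$. This gives

$$k\nu<\exp\Big(\frac D{\sigma\mu}\Big)-1 .$$

By (2) and $D\le\min\{1,k\mu\}$,

$$\frac D{\sigma\mu}\le\frac km\Big(1+\min\Big\{k\mu,\frac1{k\mu}\Big\}\Big).$$

If $\mu\le1/2$ we obtain $k/2<e^4$. If $\mu>1/2$ we obtain $2<e^{(k+2)/m}-1$. Both fail for large $k$.

*Case 2: $k\nu<2$.* All error terms below refer to $k\to\infty$ and are uniform in the rule, the group and the bandit.

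From $kv<g\le k\nu^2$ we get $v<\nu^2$. Hence $1-\pi_c\le(1+\sqrt k)\nu$ for all $c$, and

$$\sum_{l\ne c,d}(1-\pi_l)\ge(k-2-2\sqrt k)\nu .$$

The denominator in the first bound of (2) is $m$ minus this sum. So

$$\sigma\ge1+\nu+o(\nu).\tag{11}$$

Put $D_1=1-\mu^k\ge D_0$. Since $kv/\mu^2\to0$, the first inequality in (3) gives

$$D\le1-\prod_c\pi_c\le D_1+\big(\tfrac12+o(1)\big)kv=D_1+\big(\tfrac12+o(1)\big)\mu\nu\xi .$$

Together with $\sigma\mu\xi<D$ and (11), this shows that $\xi\le\gamma D_1$ for some $\gamma=1+\nu/2+o(\nu)$.

Let $\tau=-k\log\mu$. Then $\tau=k\nu(1+\nu/2+o(\nu))\le2+o(1)$. Moreover $D_1=1-e^{-\tau}\le\log(1+\tau)$, as one sees by comparing derivatives. The second inequality of (10) now gives

$$\sigma^2k\mu\nu<\frac{e^{\gamma D_1}-1}\gamma\le\int_0^\tau(1+t)^{\gamma-1}dt\le\tau\Big(1+\frac\tau2\Big)^{\gamma-1},$$

where the last step uses concavity of the integrand. Divide by $k\nu$, take logarithms and use (11) to obtain

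$$\nu\le\frac{1+\log2}2\,\nu+o(\nu).$$

Since $\log2<1$, this fails for large $k$. ■

## B The Proof of Theorem 3

We first describe a way to produce rules in $\mathcal F_2$. Let $G'$ be an improving rule with $m-1$ observations. Define $G$ as follows. Pick one observed individual $d$ at random and adopt her action with probability $x_d$. Otherwise discard $d$ and apply $G'$. As $x_d$ is independent of the other payoffs,

$$g_G(\Gamma)=g_{F^p}(\Gamma)+\frac1k\sum_d(1-\pi_d)\,g_{G'}(\Gamma\setminus\{d\}).$$

Hence $G\in\mathcal F_2$.

In both examples below the population is a single group $\Gamma$. At least half of its members use one *common* action, whose mean is at most $1/2$. Let $\Gamma'$ be $\Gamma$ with one such member removed. Then

$$g_G(\Gamma)\ge\tfrac14\,g_{G'}(\Gamma').\tag{12}$$

We specify $G'$ only for groups with the same action counts as $\Gamma'$. In all other groups it never switches.

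**Proof of (a).** Fix $J$ different unit vectors $h^1,\dots,h^J\in(0,1)^2$. Let $Z$ be standard normal with tail function $\bar\Phi$. For a large number $b$ put

$$\varepsilon=\bar\Phi(b),\qquad\kappa=e^{b-1/2}.$$

The usual normal tail estimate gives $\bar\Phi(b-1)\sim\kappa\varepsilon$ as $b\to\infty$. We choose first $J$, then $b$, and then $k$ sufficiently large.

Actions 1 and 2 each have $r=\lceil\varepsilon k\rceil$ users, and all other members use the common action 3. In the binary bandit $Q$ all means are $1/2$. The binary bandit $P^j$ differs from it by

$$\pi_i=\frac12+\frac{h_i^j}{2\sqrt r},\qquad i=1,2 .$$

*Step 1: every improving rule does poorly in some $P^j$.* Let $L_j$ be the likelihood ratio of the payoff vector under $P^j$ relative to $Q$. Under $Q$, the central limit theorem shows that $(L_j)_j$ converges in law to $(\exp(h^j\cdot\mathbf Z-1/2))_j$, where $\mathbf Z$ is standard normal in $\mathbb R^2$. Also $E_QL_j^2\le e$. We have

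$$\sum_jL_j\le\max_jL_j+\sum_{j<l}\sqrt{L_jL_l}\le2\kappa+Y,$$

where

$$Y=\sum_j[L_j-\kappa]_++\sum_{j<l}\Big[\sqrt{L_jL_l}-\kappa/J^2\Big]_+ .$$

By uniform integrability, the expectation of each term of $Y$ converges to an expression $E[e^{\vartheta Z-1/2}-\kappa']_+$. In the first sum $\vartheta=1$ and $\kappa'=\kappa$. In the second $\vartheta=|h^j+h^l|/2<1$ and $\kappa'=\kappa/J^2$. For large $b$ we have $\kappa'\ge e^{\vartheta b-1/2}$ in both cases. Each limit is then at most

$$\kappa E[e^{Z-b}-1]_+=\bar\Phi(b-1)-\kappa\varepsilon=o(\kappa\varepsilon)\qquad(b\to\infty).$$

Thus $E_QY\le\kappa\varepsilon/2$ once $b$ and then $k$ are large.

Let $F$ be improving, and let $\psi$ be the probability, given the payoffs, that its selected member uses action 1 or 2. By Lemma 1, $E_Q\psi=2r/k$. In $P^j$ we have $2\sqrt r\,g_F\le E_Q[\psi L_j]$. Since

$$\sum_jE_Q[\psi L_j]\le\frac{4\kappa r}k+E_QY\le5\kappa\varepsilon,$$

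there is a $j$ such that

$$2\sqrt r\,g_F\le5\kappa\varepsilon/J\quad\text{in }P^j.\tag{13}$$

The required sizes of $b$ and $k$ do not depend on $F$.

*Step 2: a competitor for $P^j$.* Write $h=h^j$, and put $\ell=\lfloor1/(2\varepsilon)\rfloor$ and $\zeta=(1+(h_1+h_2)^2/\ell)^{1/2}$. In $\Gamma'$ form at random $r$ disjoint blocks, each with one user of action 1, one user of action 2 and $\ell$ users of action 3. This is possible when $b$ and then $k$ are large. Let $x_{1t}$ and $x_{2t}$ be the payoffs of actions 1 and 2 in block $t$, and let $\bar x_{3t}$ be the average payoff of action 3 there. Put

$$X_t=\frac2{\zeta\sqrt r}\sum_{i=1}^2h_i(x_{it}-\bar x_{3t}),\qquad S_t=X_1+\dots+X_t .$$

Choose a smooth nondecreasing $f:\mathbb R\to[0,1/4]$ that vanishes on a left half-line, equals $1/4$ on $[b,\infty)$ and satisfies $Ef(Z)\le\varepsilon/2$. For $0\le\tau\le1$ let $U(\tau,z)=Ef(z+\sqrt{1-\tau}\,Z)$. Then $U$ has bounded derivatives of every order, $U_z\ge0$, and $U_\tau+U_{zz}/2=0$. Define

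$$M_t=\sum_{l=1}^tU_z\Big(\frac{l-1}r,S_{l-1}\Big)X_l .$$

Let $M$ be the value of this process when it first leaves $(-3\varepsilon/4,1/3)$, or $M_r$ if it never does. Its steps are $O(r^{-1/2})$, so for large $k$ we always have $-\varepsilon\le M\le1/2$. The rule $G'$ chooses action $i=1,2$ with probability

$$\frac rm+\frac{h_i}{h_1+h_2}M,$$

and action 3 otherwise. These are valid probabilities for large $b$ and $k$.

In any bandit,

$$g_{G'}(\Gamma')=\Delta\cdot EM,\qquad\Delta=\sum_{i=1}^2\frac{h_i(\pi_i-\pi_3)}{h_1+h_2}.$$

The $X_t$ are independent, and their common mean is a positive multiple of $\Delta$. The coefficient of $X_t$ in $M$ is nonnegative and depends only on earlier blocks. So $EM$ is a nonnegative multiple of $\Delta$, and $G'$ is improving.

In $P^j$ we have $EX_t=1/(\zeta r)$ and $EX_t^2=1/r+O(r^{-2})$. Taylor's formula gives, uniformly in $t\le r$,

$$U(t/r,S_t)-U(0,0)-M_t=\frac12\sum_{l\le t}U_{zz}\Big(\frac{l-1}r,S_{l-1}\Big)\Big(X_l^2-\frac1r\Big)+O(r^{-1/2}).$$

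Up to $O(1/r)$, the sum is a martingale with variance $O(1/r)$. By Doob's inequality the right hand side tends to zero in probability, uniformly in $t$. Since $U-U(0,0)$ takes values in $[-\varepsilon/2,1/4]$, the probability that $M_t$ leaves its interval tends to zero. The central limit theorem now gives

$$\lim_{k\to\infty}EM=Ef(Z+1/\zeta)-Ef(Z)\ge\tfrac14\bar\Phi(b-1/\zeta)-\tfrac\varepsilon2 .$$

As $b\to\infty$ we have $1/\zeta=1-O(\varepsilon)$, $b\varepsilon\to0$ and $\kappa\to\infty$. The last expression is therefore $(\frac14+o(1))\kappa\varepsilon$. Moreover $2\sqrt r\,\Delta=1/(h_1+h_2)\ge1/\sqrt2$ in $P^j$. Hence $2\sqrt r\,g_{G'}(\Gamma')>\kappa\varepsilon/6$ once $b$ and then $k$ are large.

By (12) and (13), $G$ beats $F$ by the factor $J/120$. Since $J$ was arbitrary, (a) follows. ■

**Proof of (b).** Fix $0<\delta<(1-\beta)/5$. Let $s$ be the largest integer with $s(3/2)^s\le m$. Then $s\le3\log k$ and $(3/2)^s=k^{1-o(1)}$. Put $r=\lfloor K\log m\rfloor-1$, where $K$ is so large that, for all large $m$,

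$$r\ge s\qquad\text{and}\qquad\delta^{-s}e^{-\delta^3r/3}\le1/k .$$

Actions $1,\dots,r$ have one user each, and all other members use the common action $n$. In the binary bandit $Q$ all means are $\delta$. For $C\subset\{1,\dots,r\}$ with $|C|=s$, the bandit $P^C$ raises the means of the actions in $C$ to $1$.

*Step 1: every improving rule does poorly in some $P^C$.* Let $S$ be the number of the actions $1,\dots,r$ that pay $1$. The likelihood ratio of $P^C$ relative to $Q$, averaged over $C$, is

$$\bar L=\delta^{-s}\binom Ss\Big/\binom rs\le\Big(\frac S{\delta r}\Big)^s .$$

Chernoff's bound gives $Q(S>(1+\delta)\delta r)\le e^{-\delta^3r/3}$.

Let $F$ be improving, and let $\psi$ be the probability, given the payoffs, that its selected member uses one of the actions $1,\dots,r$. By Lemma 1, $E_Q\psi=r/k$. The average over $C$ of $g_F$ in $P^C$ is at most $E_Q[\psi\bar L]$. So for some $C$,

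$$g_F\le(1+\delta)^s\frac rk+\delta^{-s}e^{-\delta^3r/3}\le k^{-1+3\delta+o(1)}\quad\text{in }P^C.\tag{14}$$

*Step 2: a competitor for $P^C$.* In $\Gamma'$ pair each action $i\in C$ with a different, randomly drawn user of the common action. Let $x_i$ and $x_i'$ be the payoffs of $i$ and of its partner, and put $X_i=(x_i-x_i')/2$. The rule $G'$ chooses $i\in C$ with probability

$$\frac1m+\frac1{2m}\Big(\prod_{l\in C}(1+X_l)-1+X_i\Big).$$

It chooses each other action in $\{1,\dots,r\}$ with probability $1/m$, and the common action otherwise. The displayed numbers are positive. Their total excess over $s/m$ is at most $s(3/2)^s/(2m)\le1/2$, so $G'$ is well defined for large $m$.

In an arbitrary bandit put $z_i=(\pi_i-\pi_n)/2\in[-\frac12,\frac12]$. Then

$$m\,g_{G'}(\Gamma')=\Big(\sum_{i\in C}z_i\Big)\Big(\prod_{i\in C}(1+z_i)-1\Big)+\sum_{i\in C}z_i^2 .$$

If $\sum z_i\le0$, the product is at most $1$ and the first term is nonnegative. The first term can thus be negative only if $\sum z_i>0$ and the product is below $1$. In that case $\log(1+z)\ge z-z^2$ gives $\sum z_i<\sum z_i^2$, so the first term is at least $-\sum z_i^2$. Hence $G'$ is improving.

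In $P^C$ every $z_i$ equals $(1-\delta)/2$, and

$$g_{G'}(\Gamma')\ge\frac1{4m}\Big[\Big(\frac32\Big)^s\Big(1-\frac\delta3\Big)^s-1\Big]\ge k^{-2\delta-o(1)} .$$

By (12) and (14), $G$ beats $F$ by the factor $k^{1-5\delta-o(1)}$, where the error term does not depend on $F$. This exceeds $m^\beta$ for large $m$. ■
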